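# Optimal Policy Rules across Heterogeneous Economies: Logarithmic Sequence Length Is Necessary and Sufficient for Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Yang (2024) give a normal limit for the coefficients of a policy learned by V-learning from independent and identically distributed sequences. We remove the requirements that the sequences be identically distributed and that the coefficients be constant across them. Each of $n$ sequences of length $T$ may follow its own unknown Markov decision process, and any coefficient may be specific to the sequence. For bounded features and geometrically ergodic sequences, we estimate the common coefficients and the mean of the specific ones. The estimator is asymptotically normal at rate $\sqrt{nT}$, with a consistent covariance estimator, whenever $T\to\infty$ and $T\ge C\log n$. If $T\le c\log n$, no estimator attains this rate uniformly, even with two states and two actions. By comparison, bias corrections of fixed order need $T$ to grow like a power of $n$.

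**Keywords:** Markov decision processes; Confidence interval; Incidental parameters; Bias correction

## 1 Introduction

A monetary policy rule is understood through its coefficients, which tell how strongly the central bank should react to each economic variable. Wang and Yang (2024) attach confidence intervals to these coefficients when the rule is obtained by reinforcement learning (RL). Their Theorem 1 builds on the V-learning method of Luckett et al. (2020). It states that the estimated coefficients are asymptotically normal as the number $n$ of independent and identically distributed sequences grows.

An economy, however, supplies only one sequence. Further sequences come from other economies, which have their own dynamics and may call for their own coefficients. Pooling them gives the optimal rule for an average economy that need not exist. Wang and Yang exclude varying coefficients by their Assumption 10, and they leave the comparison of economies for future work.

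Related results do not close this gap. Shi et al. (2022) let either the number or the length of the sequences grow, and Ganesaraman and Kosorok (2026) allow adaptive data collection. Both assume a shared transition law and give intervals for values. Wolf et al. (2026) treat the parameters of an optimal stochastic policy in a single population. Research on heterogeneous RL imposes latent groups (Chen et al., 2022) or additive unit and time effects (Bian et al., 2025), or it bounds regret (Miao et al., 2025).

Fitting each economy separately leads to the incidental parameter problem of Neyman and Scott (1948). Each fit has a bias of order $1/T$, which averaging does not remove, while the standard error is of order $(nT)^{-1/2}$. Hahn and Newey (2004), Hahn and Kuersteiner (2011), and Dhaene and Jochmans (2015) reduce this bias in nonlinear panels. Bonhomme et al. (2024) construct corrections of any fixed order in likelihood models. A remaining bias of order $T^{-k}$ is negligible only if $n=o(T^{2k-1})$. Exponential accuracy in $T$ is known for certain average effects, in models with discrete regressors (Chernozhukov et al., 2013) and in the fixed effects logit model (Davezies et al., 2021). To our knowledge, it has not been obtained for optimizers of nonlinear criteria under unknown Markov dynamics.

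This paper makes three contributions. First, we prove a normal limit and give valid confidence intervals for optimal policy coefficients, with no model for the differences between economies. The condition on the sample sizes is $T\to\infty$ and $T\ge C_0\log n$. It covers a single sequence, as in the U.S. application of Wang and Yang, as well as exponentially many sequences. If $T/\log n\to\infty$, the bias correction adds no asymptotic variance.

Second, we show that the logarithmic order cannot be improved. For $T\le c_0\log n$, every estimator has worst-case error at least $e^{-CT}$, which is then much larger than $(nT)^{-1/2}$.

Third, we give a way to estimate an analytic function of a stationary mean from one Markov trajectory with exponentially small bias. It also covers unknown logistic behavior policies, continuous actions, and general fixed effects criteria. It combines two known ideas: a Taylor expansion around a pilot estimate (see Koltchinskii and Li, 2023), and jackknife extrapolation over sample lengths (Schucany et al., 1971; Dhaene and Jochmans, 2015). The new step is to extrapolate each Taylor term separately, with bounds that stay useful for orders proportional to $T$.

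As in Wang and Yang (2024), the target maximizes the linearized value. Our boundedness and ergodicity conditions are stronger than their moment and mixing conditions. We determine the order of the threshold for $T$, but not its constant.

Section 2 presents the estimator, its limit distribution, and the lower bound. Section 3 gives extensions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Confidence Interval Estimation in Discrete Action Spaces with Heterogeneous Sequences

### 2.1 Settings

We observe $n\ge1$ independent sequences. Sequence $i$ consists of the steps

$$O_{i,t}=(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1}),\qquad t=1,\dots,T.$$

States lie in a Euclidean space, and actions lie in $\{1,\dots,q\}$. Given the past, $A_{i,t}$ is drawn from a known behavior policy $b_i(\cdot\mid S_{i,t})$. The pair $(R_{i,t},S_{i,t+1})$ is then drawn from a law that depends only on $i$ and $(S_{i,t},A_{i,t})$. Thus $(O_{i,t})_t$ is a time-homogeneous Markov chain, whose kernel we denote by $P_i$.

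Transitions, rewards, behavior policies, and initial laws may all depend on $i$. They may also change with $n$ and $T$. The discount factor $\gamma\in[0,1)$ is fixed.

### 2.2 Parameterization of the Policy Function

For a feature vector $\varphi(s)$, such as $(1,s^\top)^\top$, let

$$\pi_z(a\mid s)=\frac{\exp\{\varphi(s)^\top z_a\}}{\sum_{j=1}^q\exp\{\varphi(s)^\top z_j\}},\qquad z_1=0. \tag{1}$$

Split the free coefficients as $z=(\beta,\eta)\in\mathcal B\times\mathcal N$, where both sets are compact and convex with nonempty interior. The block $\beta$ is common to all economies, and $\eta$ is chosen separately for each. For example, $\beta$ may contain the slopes and $\eta$ the intercepts. Either block may be absent, in which case the statements about it are omitted.

Let $\Phi(s)\in\mathbb R^m$ be the basis for the value function. A step $o=(s,a,r,s')$ contributes to V-learning through the triple

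$$Z_i(o)=\left(\Phi(s),\quad z\mapsto\frac{\pi_z(a\mid s)}{b_i(a\mid s)}\Phi(s)\{\Phi(s)-\gamma\Phi(s')\}^\top,\quad z\mapsto\frac{\pi_z(a\mid s)}{b_i(a\mid s)}\,r\,\Phi(s)\right).$$

For any triple $x=(x_0,x_1,x_2)$ of this type, define

$$V(x;z)=x_0^\top x_1(z)^{-1}x_2(z),\qquad M(x;\beta)=\max_{\eta\in\mathcal N}V(x;\beta,\eta). \tag{2}$$

Let $\eta(x;\beta)$ be the maximizer, and write $\Psi=(M,\eta)$.

Let $F_i$ be the stationary law of $P_i$, and put $\mu_i=\int Z_i\,dF_i$. Then $V(\mu_i;z)$ is the linearized value used by Wang and Yang, computed for economy $i$. It is the true value, averaged over the stationary state law, whenever the basis spans the value function. Define

$$(\bar M,\bar\eta)(\beta)=\frac1n\sum_{i=1}^n\Psi(\mu_i;\beta),\qquad \beta_0=\arg\max_{\beta\in\mathcal B}\bar M(\beta).$$

Our target is $\vartheta_0=(\beta_0,\bar\eta(\beta_0))$. With identical economies and no specific block, it is the parameter in Theorem 1 of Wang and Yang.

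### 2.3 Offline Confidence Interval Estimation

The following assumptions hold for all $i$ with one constant $B\ge1$. We say that a function $f$ has a *regular maximum* at $y_0$ if its domain contains the ball of radius $1/B$ around $y_0$ and $f(y)\le f(y_0)-\|y-y_0\|^2/B$ throughout the domain.

**Assumption 1. Boundedness:** $|R_{i,t}|$, $\|\varphi(s)\|$, and $\|\Phi(s)\|$ are at most $B$.

**Assumption 2. Overlap:** $b_i(a\mid s)\ge1/B$.

**Assumption 3. Geometric Ergodicity:** There is a function $W_i\ge1$ with $\mathbb EW_i(O_{i,1})\le B$ such that, for all $o$ and $u\ge1$,

$$\int W_i\,dF_i\le B,\qquad \int W_i\,d\big|P_i^u(o,\cdot)-F_i\big|\le Be^{-u/B}W_i(o). \tag{3}$$

**Assumption 4. Solvability:** The matrix component of $\mu_i$ satisfies $\|\mu_{i,1}(z)^{-1}\|\le B$ on $\mathcal B\times\mathcal N$.

**Assumption 5. Specific Optimum:** For each $\beta\in\mathcal B$, the function $V(\mu_i;\beta,\cdot)$ has a regular maximum on $\mathcal N$.

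**Assumption 6. Common Optimum:** $\bar M$ has a regular maximum at $\beta_0$.

Assumption 3 does not require a stationary start. Assumption 4 follows from Assumption 7 of Wang and Yang, imposed on each economy. Assumptions 5 and 6 are uniform versions of the usual requirement of a unique interior maximizer with nonsingular Hessian. None of the assumptions requires two economies to be close.

Below, $C$ and $c$ denote positive constants that depend only on $B$, $\gamma$, the dimensions, and the parameter sets.

By Assumption 1, the function (1) is holomorphic and uniformly bounded on a bounded complex neighborhood $\mathcal U$ of $\mathcal B\times\mathcal N$. Let $\mathbb X$ be the Hilbert space of triples whose last two components are holomorphic and square integrable on $\mathcal U$. Then $Z_{i,t}=Z_i(O_{i,t})$ lies in $\mathbb X$ and $\|Z_{i,t}\|\le C$. We write $D$ for the derivative in $x\in\mathbb X$.

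The estimator uses the integers

$$K=\lceil\log(nT)\rceil,\qquad \tau=\lceil\sqrt{KT}\,\rceil,\qquad T_*=T-2\tau,\qquad g_k=\lfloor T_*/k\rfloor,$$

none of which depends on $B$. It is computed in three steps.

1. For each economy, form the pilot $\tilde\mu_i=\tau^{-1}\sum_{t\le\tau}Z_{i,t}$ and the Taylor terms
$$p_{i,k}(y)=\frac1{k!}\frac{d^k}{d\epsilon^k}\Psi(\tilde\mu_i+\epsilon y;\beta)\Big|_{\epsilon=0}.$$

2. With $Y_{i,\ell}=\sum_{t=\tau+1}^{\tau+\ell}(Z_{i,t}-\tilde\mu_i)$, compute
$$\hat p_{i,k}=\frac1{k!\,g_k^k}\sum_{j=0}^k(-1)^{k-j}\binom kj\,p_{i,k}(Y_{i,\tau+jg_k}),\qquad \hat\Psi_i(\beta)=\Psi(\tilde\mu_i;\beta)+\sum_{k=1}^K\hat p_{i,k}. \tag{4}$$

3. Put $(\hat M,\hat\eta)=n^{-1}\sum_i\hat\Psi_i$. For a penalty $0\le\lambda=o\{(nT)^{-1/2}\}$, set
$$\hat\beta\in\arg\max_{\beta\in\mathcal B}\{\hat M(\beta)-\lambda\|\beta\|^2\},\qquad \hat\vartheta=(\hat\beta,\hat\eta(\hat\beta)).$$

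Each derivative in step 1 is taken in one scalar, which reweights the observations of one economy. If a required quantity is undefined, the estimator is given an arbitrary value.

Lemma 1 explains formula (4). Up to an exponentially small error, the mean of a degree $k$ polynomial of a partial sum is a polynomial in the length of the sum. Serial dependence and the initial state affect only its lower coefficients, which the $k$th difference removes.

**Lemma 1.** *Let $(O_t)_{t\ge0}$ be a Markov chain started at $o$, whose kernel $P$, stationary law $F$, and weight $W\ge1$ satisfy (3). Let $\xi$ take values in the unit ball of a separable Hilbert space. Put $d=\int\xi\,dF$ and $Y_\ell=\sum_{t=1}^\ell\xi(O_t)$. The following bounds hold with constants depending only on $B$.*

*(a) Let $p(y)=\Lambda(y,\dots,y)$, where $\Lambda$ is a symmetric $k$-linear form of norm at most one. For positive integers $\tau,g$ with $\tau+kg\le T$,*

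$$\left|\sum_{j=0}^k(-1)^{k-j}\binom kj\mathbb E\,p(Y_{\tau+jg})-k!\,g^kp(d)\right|\le W(o)(CT)^ke^{-c\tau}.$$

*(b) If $d=0$ and $1\le k,\ell\le T$, then $\mathbb E\|Y_\ell\|^{2k}\le W(o)(CkT)^k$.*

Lemma 2 applies these bounds to the estimated objective. Let $\bar Z_i$ be the mean of $Z_{i,t}$ over the last $T_*$ steps, and define

$$\mathcal L(\beta)=\frac1n\sum_{i=1}^nD\Psi(\mu_i;\beta)[\bar Z_i-\mu_i].$$

Write $\|\cdot\|_{C^2}$ for the supremum over $\mathcal B$ of a function and its first two derivatives.

**Lemma 2.** *Under Assumptions 1–5, there is a constant $C_0$ with the following property. If $T\ge C_0\log n$ and $T$ is large enough, then all $\hat\Psi_i$ are defined on an event $\mathcal G$ of probability at least $1-1/T$, and*

$$\mathbb E\Big[1_{\mathcal G}\big\|(\hat M,\hat\eta)-(\bar M,\bar\eta)-\mathcal L\big\|_{C^2}^2\Big]\le\frac C{nT\tau},\qquad \mathbb E\|\mathcal L\|_{C^2}^2\le\frac C{nT}.$$

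To describe the limit, put $\Gamma=(\nabla_\beta M,\eta)$ and

$$\psi_i(o)=D\Gamma(\mu_i;\beta_0)[Z_i(o)-\mu_i].$$

Let $\Omega_i=\sum_{u\in\mathbb Z}\operatorname{Cov}\{\psi_i(O_0),\psi_i(O_u)\}$, computed for the stationary chain with kernel $P_i$. Let $H=-\nabla^2\bar M(\beta_0)$, and let $G$ be the Jacobian of $\bar\eta$ at $\beta_0$. Define

$$\Omega=\frac1n\sum_i\Omega_i,\qquad J=\begin{pmatrix}H^{-1}&0\\GH^{-1}&I\end{pmatrix},\qquad \Sigma=J\Omega J^\top.$$

Obtain $\hat J$ by using $\hat M$, $\hat\eta$, and $\hat\beta$ in $J$. To estimate $\Omega$, let $L=\lfloor\sqrt{T_*}\rfloor$ and take $L$ consecutive batches of length $L$ from the last $T_*$ steps. With batch means $\bar Z_{i1},\dots,\bar Z_{iL}$, set

$$\hat U_{ij}=D\Gamma(\tilde\mu_i;\hat\beta)[\bar Z_{ij}-\bar Z_i],\qquad \hat\Sigma=\hat J\left(\frac1n\sum_{i=1}^n\sum_{j=1}^L\hat U_{ij}\hat U_{ij}^\top\right)\hat J^\top.$$

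**Theorem 1.** *Consider any sequence of models satisfying Assumptions 1–6 with the same constants. Suppose that $T\to\infty$ and $T\ge C_0\log n$. Then the bounded Lipschitz distance between the law of*

$$\sqrt{nT_*}\,(\hat\vartheta-\vartheta_0)$$

*and $N(0,\Sigma)$ tends to zero, and $\hat\Sigma-\Sigma\to0$ in probability. Moreover, $T_*\ge T/2$ eventually, and $T_*/T\to1$ if $\log n=o(T)$.*

In particular, suppose that $\Sigma_{jj}$ is bounded away from zero. Then

$$\hat\vartheta_j\pm z_{1-\alpha/2}\sqrt{\hat\Sigma_{jj}/(nT_*)}$$

has limiting coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. The coverage is uniform, because the sequence of models is arbitrary. The matrix $\Sigma$ involves only first derivatives in $x$, so the higher terms in (4) contribute nothing to it.

### 2.4 Necessity of Logarithmic Sequence Length

The lower bound holds in a very small model. Take states $\{1,2\}$, two actions, $\varphi(s)=s$, and $\Phi(s)=(1,s)^\top$. The linear value model is then exact. The policy has a single coefficient, which ranges over $[1/2,2]$.

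**Theorem 2.** *Fix $\gamma\in(0,1)$, and let the coefficient be either common or specific. There are constants $B,C,c_0>0$ such that, for all large $n$ and all $1\le T\le c_0\log n$,*

$$\inf_{\hat\vartheta}\ \sup\ \mathbb P\big(|\hat\vartheta-\vartheta_0|\ge e^{-CT}\big)\ge\frac14,\qquad e^{-CT}\ge n^{-1/4}.$$

*The infimum is over all estimators. The supremum is over models that satisfy Assumptions 1–6, start in stationarity, and have $b_i\equiv1/2$.*

Thus no estimator satisfies the conclusion of Theorem 1 when $T\le c_0\log n$. The proof also shows that pooled V-learning can miss $\beta_0$ by a fixed amount, however large $T$ is. For short sequences, the exponential form of the lower bound is attained.

**Corollary 1.** *Under Assumptions 1–6, let $T\to\infty$ with $n$ arbitrary. There is an estimator of $\vartheta_0$ with error $O_p\{(nT)^{-1/2}+e^{-cT}\}$.*

## 3 Extensions to Unknown Behavior Policies, Continuous Actions, and General Criteria

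### 3.1 Unknown Behavior Policies

The rule that each central bank actually followed is rarely known. Suppose that $b_i=\pi_{\zeta_i}$ has the form (1), with its own unknown coefficient $\zeta_i$ in a fixed compact convex set.

Replace $b_i$ by $\pi_\zeta$ in $Z_i$, so that its components become functions of $(z,\zeta)$. Append the fourth component $\zeta\mapsto\log\pi_\zeta(a\mid s)$. For $x=(x_0,\dots,x_3)$, define

$$\zeta(x)=\arg\max_\zeta x_3(\zeta),\qquad V(x;z)=x_0^\top x_1\{z,\zeta(x)\}^{-1}x_2\{z,\zeta(x)\}.$$

**Theorem 3.** *Suppose in addition that $\zeta\mapsto\int\log\pi_\zeta(a\mid s)\,dF_i$ has a regular maximum at $\zeta_i$ for every $i$. Then Theorem 1 holds with these definitions.*

The covariance $\Sigma$ now includes the effect of estimating the $n$ behavior policies.

### 3.2 Continuous Action Spaces and General Criteria

Neither the finiteness of the action space nor the particular form of (2) is essential.

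**Theorem 4.** *Theorem 1 holds in each of the following settings.*

*(a) Actions lie in a compact interval, the $b_i$ are known densities, and Assumptions 1–6 hold. The policy is a normal density truncated to the interval, with mean and log standard deviation linear in $\varphi(s)$.*

*(b) The sequences are any independent Markov chains satisfying Assumption 3. The function $Z_i(o)$ is a criterion $z\mapsto f_i(o;z)$ that is real for real $z$, and holomorphic and bounded by $B$ on $\mathcal U$. We take $V(x;z)=x(z)$, and Assumptions 5 and 6 hold.*

Part (b) includes the log likelihoods of dynamic logit and probit models with bounded covariates and individual effects. Under its assumptions, $T\ge C_0\log n$ suffices for centered inference in these models, whether or not the likelihood is correctly specified.

## 4 Conclusion

Inference on the coefficients of an optimal rule does not require identical economies. Under our assumptions, $n$ unrelated economies can be combined at the rate $\sqrt{nT}$ once each is observed for a sufficiently large multiple of $\log n$ periods. A sufficiently small multiple does not suffice.

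The results are asymptotic, and we have not studied the estimator numerically. The best constant in the threshold remains open, as do the cases of unbounded features and of behavior policies updated online.

## Appendix: Proofs

By the Cauchy–Schwarz inequality, Assumption 3 remains true with $(W_i,B)$ replaced by $(W_i^{1/2},2B)$, and hence by $(W_i^{1/4},4B)$. It also gives $\sup_t\mathbb EW_i(O_{i,t})\le C$.

We use three standard facts about holomorphic maps (see Mujica, 1986).

- Compositions and uniform limits of holomorphic maps are holomorphic.
- A holomorphic map bounded by $C$ on a ball of radius $r$ in a complex Banach space equals its Taylor series there. Its $k$th term comes from a symmetric $k$-linear form of norm at most $C(e/r)^k$.
- In finite dimension, the $L^2$ norm of a holomorphic function on a ball bounds, up to a constant, the function and its first two derivatives on the concentric ball of half the radius.

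### A.1 Proof of Lemma 1

Expand $p(Y_\ell)$ by multilinearity and group equal time indices. Each term has distinct times $t_1<\dots<t_j$, multiplicities $k_1+\dots+k_j=k$, and coefficient $k!/(k_1!\cdots k_j!)$. Put $t_0=0$ and define the gaps $u_a=t_a-t_{a-1}\ge1$. The law of $(O_{t_1},\dots,O_{t_j})$ is $\prod_aP^{u_a}(o_{a-1},do_a)$, with $o_0=o$.

In each factor write $P^u=F+N_u$, and expand the product. Call a gap *free* if $F$ is chosen and *linked* if $N_u$ is chosen. A *pattern* $\sigma$ records the multiplicities, which gaps are linked, and the lengths of the linked gaps. Let $U$ be the total length of its linked gaps and $f$ the number of its free gaps.

The resulting integral, times the multinomial coefficient, is a number $c_\sigma$ that does not depend on the lengths of the free gaps. Those lengths are positive integers with sum at most $\ell-U$. Counting them gives

$$\mathbb E\,p(Y_\ell)=\sum_\sigma c_\sigma\binom{\ell-U}{f}1\{U\le\ell\}. \tag{5}$$

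Bound the integrand by $1\le W(o_j)$, and integrate from the last variable to the first using (3). This gives $|c_\sigma|\le k!\,B^kW(o)e^{-U/B}$. There are at most $4^k$ choices of multiplicities and linked positions. Summing a geometric series for each linked gap, we obtain

$$\sum_\sigma|c_\sigma|e^{U/(2B)}\le k!\,C^kW(o). \tag{6}$$

*(a)* If $U\le\tau$, the term of $\sigma$ in (5) is a polynomial in $\ell$ of degree at most $f$ for $\ell\ge\tau$. Its $k$th difference vanishes unless $f=k$.

Exactly one pattern has $f=k$: all its gaps are free and all its multiplicities equal one. Its term is $k!\,p(d)\binom\ell k$, whose $k$th difference with step $g$ is $k!\,g^kp(d)$.

For patterns with $U>\tau$, use $\binom{\ell-U}f1\{U\le\ell\}\le T^f/f!\le T^k/k!$, which holds because $f\le k\le T$. By (6), their total contribution to the difference is at most $2^kT^kC^kW(o)e^{-\tau/(2B)}$.

*(b)* Apply (5) and (6) in degree $2k$ to $p(y)=\|y\|^{2k}$. The associated real multilinear form is the symmetrization of $\prod_{a=1}^k\operatorname{Re}\langle y_{2a-1},y_{2a}\rangle$, and it has norm at most one.

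Suppose that gap $a$ is free, that $k_a=1$, and that either $a=j$ or gap $a+1$ is free. Then integration over $o_a$ gives $c_\sigma=0$, since $d=0$. So in a nonzero pattern, each free gap is followed by at least two factors before the next free gap or the end. Hence $f\le k$, and

$$\mathbb E\|Y_\ell\|^{2k}\le(2k)!\,C^{2k}W(o)\frac{T^k}{k!}\le W(o)(C'kT)^k.\qquad\square$$

### A.2 Proof of Lemma 2

If $T\ge C_0\log n$ and $T$ is large, then $K\le2T/C_0$. Taking $C_0$ large therefore makes $\tau/K$ and $T/K$ as large as we wish, and it ensures $\tau\le T/4$. In Steps 1–4 we fix an economy and drop the index $i$.

**Step 1: Holomorphic extension.** Fix $\beta^\circ\in\mathcal B$. We claim that $\Psi$ has a holomorphic extension, bounded by $C$, to

$$\{(x,\beta):\ \|x-\mu\|<r,\ \|\beta-\beta^\circ\|<r\}. \tag{7}$$

Here $x$ and $\beta$ are complex, and $r>0$ does not depend on $i$ or $\beta^\circ$.

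Evaluation at $z$ is a bounded linear map on $\mathbb X$, uniformly over compact subsets of $\mathcal U$. By Assumption 4 and a Neumann series, $V(x;z)$ is holomorphic and bounded when $x$ is within a fixed distance of $\mu$ and $z$ is within a fixed distance of $\mathcal B\times\mathcal N$. After halving these distances, its derivatives up to order three are bounded by $C$.

Let $\eta^\circ=\eta(\mu;\beta^\circ)$ and $Q=\nabla_\eta^2V(\mu;\beta^\circ,\eta^\circ)$. Assumption 5 gives $\|Q^{-1}\|\le B/2$. Consider the map

$$\eta\mapsto\eta-Q^{-1}\nabla_\eta V(x;\beta,\eta)$$

on the closed complex ball of radius $r_1$ around $\eta^\circ$. For $(x,\beta)$ in (7), its derivative has norm at most $C(r+r_1)$, and it moves $\eta^\circ$ by at most $Cr$. Choose $r_1<1/B$ small, and then $r$ small. The map is then a contraction of this ball with factor $1/2$. Its iterates from $\eta^\circ$ converge uniformly, so its fixed point is holomorphic in $(x,\beta)$.

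Now let $(x,\beta)$ in (7) be real, meaning that $x$ is real at real arguments and $\beta\in\mathcal B$. Then $V(x;\beta,\cdot)$ is uniformly within $Cr$ of $V(\mu;\beta^\circ,\cdot)$ on $\mathcal N$. By Assumption 5, every maximizer lies within $(2CBr)^{1/2}$ of $\eta^\circ$, which is less than $r_1$ for small $r$. It is therefore an interior critical point and equals the fixed point. Substituting the fixed point into $V$ proves the claim.

Fix a complex $\beta$ with $\|\beta-\beta^\circ\|<r$. We suppress it and treat each coordinate of $\Psi$ separately.

**Step 2: The pilot.** Let $d=\mu-\tilde\mu$ and $\mathcal G_i=\{\|d\|\le r_0\}$. The constant $r_0\le r/2$ is chosen small, and $C_0$ is chosen afterwards. The constants raised to the power $k$ below depend on neither.

Apply Lemma 1(b) from $O_1$, and bound the first summand separately. This gives

$$\mathbb E\|d\|^{2k}\le(Ck/\tau)^k,\qquad k\le\tau. \tag{8}$$

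Markov's inequality with $k=K$ yields $\mathbb P(\mathcal G_i^c)\le e^{-K}\le1/(nT)$ once $\tau/K$ is large. Hence $\mathcal G=\bigcap_i\mathcal G_i$ has probability at least $1-1/T$.

On $\mathcal G_i$, the form associated with $p_k$ has norm at most $C^k$, and $\Psi(\mu)=\Psi(\tilde\mu)+\sum_{k\ge1}p_k(d)$. Also $\hat p_1=p_1(\bar Z-\tilde\mu)$. Define

$$\mathcal R_i=1_{\mathcal G_i}\{\hat\Psi_i-\Psi(\mu)-D\Psi(\mu)[\bar Z-\mu]\}.$$

On $\mathcal G_i$ we then have

$$\mathcal R_i=\{D\Psi(\tilde\mu)-D\Psi(\mu)\}[\bar Z-\mu]+\sum_{k=2}^K\{\hat p_k-p_k(d)\}-\sum_{k>K}p_k(d). \tag{9}$$

For small $r_0$, the last sum is at most $Ce^{-K}$ in absolute value.

**Step 3: Bias.** Condition on the first $\tau$ steps and work on $\mathcal G_i$. This fixes $\tilde\mu$ and all $p_k$, and the later steps form a Markov chain started at $O_\tau$. Write $\mathbb E_\tau$ for the conditional expectation. We use Lemma 1 with the weight $W^{1/2}$, and put $w=W(O_\tau)^{1/2}$, so that $\mathbb Ew^2\le C$.

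Since $g_k\ge T/(4k)$,

$$k!\,g_k^k\ge\{T/(4e)\}^k. \tag{10}$$

Lemma 1(a), applied to a constant multiple of $Z-\tilde\mu$, now gives

$$|\mathbb E_\tau\hat p_k-p_k(d)|\le wC^ke^{-c\tau}.$$

The steps in $\bar Z$ come more than $\tau$ periods after $O_\tau$, so (3) gives $\|\mathbb E_\tau\bar Z-\mu\|\le Cwe^{-c\tau}$. Taking expectations in (9), we obtain, for large $\tau/K$,

$$|\mathbb E\mathcal R_i|\le Ce^{-K}+C^Ke^{-c\tau}\le C'/(nT). \tag{11}$$

**Step 4: Second moment.** Write $Y_\ell=\ell d+E_\ell$, where $E_\ell=\sum_{t=\tau+1}^{\tau+\ell}(Z_t-\mu)$. Since $p_k(\ell d)=\ell^kp_k(d)$, replacing each $Y_\ell$ by $\ell d$ in the formula for $\hat p_k$ gives exactly $p_k(d)$. By multilinearity,

$$|p_k(\ell d+E_\ell)-p_k(\ell d)|\le C^k\{(T\|d\|)^{k-1}\|E_\ell\|+\|E_\ell\|^k\}.$$

Lemma 1(b), (10), and Minkowski's inequality give

$$\{\mathbb E_\tau|\hat p_k-p_k(d)|^2\}^{1/2}\le C^kw^{1/2}\{\|d\|^{k-1}T^{-1/2}+(k/T)^{k/2}\}.$$

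For $2\le k\le K$, we have $\|d\|^{k-1}\le\|d\|r_0^{k-2}$ and $(k/T)^{k/2}\le(k/T)(K/T)^{(k-2)/2}$. When $r_0$ and $K/T$ are small, the sum of these bounds over $k$ is therefore at most

$$Cw^{1/2}(\|d\|T^{-1/2}+T^{-1}).$$

The first term in (9) obeys the same bound, because $D\Psi$ is Lipschitz near $\mu$ and $\bar Z-\mu=(E_{T-\tau}-E_\tau)/T_*$. So does the last term, because $e^{-K}\le1/T$. By (8) and the Cauchy–Schwarz inequality, $\mathbb E(w\|d\|^2)\le C/\tau$. Hence

$$\mathbb E|\mathcal R_i|^2\le C/(T\tau). \tag{12}$$

**Step 5: Averaging.** The $\mathcal R_i$ are independent, so (11) and (12) give

$$\mathbb E\Big|\frac1n\sum_i\mathcal R_i\Big|^2\le\frac C{nT\tau}+\frac C{(nT)^2}\le\frac{C'}{nT\tau}.$$

Each summand of $\mathcal L$ has second moment at most $C/T$ and mean at most $Ce^{-c\tau}\le C/(nT)$ in absolute value. Thus $\mathbb E|\mathcal L|^2\le C/(nT)$.

Both averages are holomorphic in $\beta$. Integrate the two bounds over the complex ball $\|\beta-\beta^\circ\|<r$, and apply the third fact stated above. Finitely many balls of radius $r/2$ cover $\mathcal B$, and all the indicators $1_{\mathcal G_i}$ equal one on $\mathcal G$. The lemma follows. $\square$

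### A.3 Proof of Theorem 1

The claims about $T_*$ follow from the definitions of $K$ and $\tau$. Assumption 6 gives $H\succeq(2/B)I$, and (3) bounds $\Omega$. It therefore suffices to argue along subsequences on which $J$ and $\Omega$ converge.

**Linearization.** By Lemma 2 and Assumption 6, $\hat\beta-\beta_0\to0$ in probability, and $\hat\beta$ is interior with probability tending to one. The third derivatives of $(\bar M,\bar\eta)$ are bounded by Step 1 of A.2. The first-order condition thus gives

$$\{H+o_p(1)\}(\hat\beta-\beta_0)=\nabla\hat M(\beta_0)-2\lambda\hat\beta=O_p\{(nT)^{-1/2}\}.$$

Expand $\hat\eta(\hat\beta)$ around $\beta_0$, and use Lemma 2 with $\tau\to\infty$. We obtain $\hat J-J\to0$ in probability and

$$\sqrt{nT_*}\,(\hat\vartheta-\vartheta_0)=\frac J{\sqrt{nT_*}}\sum_i\sum_{t>2\tau}\psi_i(O_{i,t})+o_p(1). \tag{13}$$

**Normality.** By the Cramér–Wold device, we may treat $\psi_i$ as scalar. It is bounded and has mean zero under $F_i$. We use the martingale approximation of Gordin and Lifšic (1978). Put

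$$h_i=\sum_{u\ge0}P_i^u\psi_i,\qquad \Delta_{i,t}=h_i(O_{i,t})-P_ih_i(O_{i,t-1}).$$

Then $|h_i|+|P_ih_i|\le CW_i^{1/4}$, so $\mathbb E\Delta_{i,t}^4\le C$. Moreover,

$$\sum_{t=a+1}^b\psi_i(O_{i,t})=\sum_{t=a+1}^b\Delta_{i,t}+\{P_ih_i(O_{i,a})-P_ih_i(O_{i,b})\}. \tag{14}$$

Take $a=2\tau$ and $b=T$. The terms in braces are independent over $i$, with bounded second moments and means of order $e^{-c\tau}$. Their sum is $O_p(\sqrt n)$, which is negligible in (13).

The conditional variance of $\Delta_{i,t}$ has the form $\sigma_i^2(O_{i,t-1})$, with $\sigma_i^2\le CW_i^{1/2}$. Applying (14) to the stationary chain shows that $\int\sigma_i^2\,dF_i=\Omega_i$. For $f_i=\sigma_i^2-\Omega_i$, inequality (3) with weight $W_i^{1/2}$ gives

$$|\mathbb Ef_i(O_{i,t})f_i(O_{i,t+u})|\le Ce^{-cu}.$$

So the average of any $\ell$ consecutive conditional variances differs from $\Omega_i$ by at most $C\ell^{-1/2}$ in $L^2$.

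Order the $\Delta_{i,t}$, $t>2\tau$, by economy and then by time. Place the first $2\tau$ steps of every sequence in the initial $\sigma$-field. After division by $\sqrt{nT_*}$, we have a martingale difference array. Its fourth moments sum to $o(1)$, and its conditional variances sum to $\Omega+o_p(1)$. The martingale central limit theorem states that the sum of such an array converges to $N(0,\lim\Omega)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). With (13), this proves the normal limit.

**Covariance estimation.** Again it suffices to treat a fixed linear combination. Let $U_{ij}$ be the mean of $\Delta_{i,t}$ over batch $j$. On $\mathcal G$, equation (14) gives

$$|\hat U_{ij}-U_{ij}|\le C(\|\tilde\mu_i-\mu_i\|+\|\hat\beta-\beta_0\|)\|\bar Z_{ij}-\mu_i\|+C\|\bar Z_i-\mu_i\|+e_{ij}/L,$$

where $\mathbb Ee_{ij}^2\le C$. Lemma 1(b) gives $\mathbb E\|\bar Z_{ij}-\mu_i\|^4\le C/L^2$. Together with (8), this yields

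$$\frac1n\sum_{i,j}|\hat U_{ij}-U_{ij}|^2=O_p\Big(\frac1\tau+\frac LT+\frac1L\Big)=o_p(1).$$

For each $i$, the variables $U_{ij}^2-L^{-2}\sum_{t\in\text{batch }j}\sigma_i^2(O_{i,t-1})$ are martingale differences in $j$. Their second moments are at most $C/L^2$, by (14) and Lemma 1(b). Hence $\sum_jU_{ij}^2-\Omega_i\to0$ in $L^2$, uniformly in $i$. The Cauchy–Schwarz inequality now gives $n^{-1}\sum_{i,j}\hat U_{ij}^2-\Omega\to0$ in probability. $\square$

### A.4 Proof of Theorem 2

We use two priors with matching moments, a method found in Lepski et al. (1999) and, for populations of binomial parameters, in Tian et al. (2017).

**The priors.** Given an interval $[a,a+\delta]$ and $k\ge1$, let $\nu_+$ and $\nu_-$ put mass $2^{1-k}\binom kj$ at $a+j\delta/k$, for $k-j$ even and odd respectively. Both are probability measures. By the mean value theorem for finite differences, every smooth $f$ satisfies

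$$\int f\,d\nu_+-\int f\,d\nu_-=2^{1-k}(\delta/k)^kf^{(k)}(u^*) \tag{15}$$

for some $u^*$ in the interval.

We index economies by a scalar $u$, in such a way that the probability of each sequence is a polynomial in $u$ of degree less than $k$. Draw $u_1,\dots,u_n$ independently from $\nu_+$, or independently from $\nu_-$. By (15), the data have exactly the same law in the two cases.

Label the actions $\pm1$, so that the mean action under $\pi_z$ in state $s$ is $\kappa_s=\tanh(zs/2)$. In both constructions below, the initial state is uniform. Under $b_i=1/2$, the next state is uniform whatever the current state. Hence the chain is stationary, $P_i^2(o,\cdot)=F_i$, and Assumptions 1–3 hold. Assumption 4 holds because

$$\mu_{i,1}(z)=\tfrac12\mathbf\Phi^\top(I-\gamma\mathbf P_z)\mathbf\Phi,$$

where $\mathbf\Phi$ is the invertible matrix of basis values and $\mathbf P_z$ is the state transition matrix under $\pi_z$.

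We also use $\chi(z)=(1+\cosh z)/\cosh^2z$. Its derivative is negative on $[1/2,2]$, and $\chi(1/2)>1>\chi(2)$.

**A common coefficient.** Let $R=A(2S-3)$ and

$$\mathbb P(S'=2\mid S=s,A=a)=\tfrac12+ua\,1\{s=2\},\qquad 0\le u\le u_0.$$

Sequence probabilities have degree at most $T$ in $u$, so we take $k=T+1$.

Under $\pi_\beta$, the normalized discounted frequency $\omega$ of state 2 solves $\omega=\frac12+\gamma u\kappa_2\omega$. The value $V_u(\beta)$ therefore satisfies

$$2(1-\gamma)V_u(\beta)=\frac{\kappa_1+\kappa_2}{1-\gamma u\kappa_2}-2\kappa_1=\kappa_2-\kappa_1+\sum_{j\ge1}(\gamma u\kappa_2)^j(\kappa_1+\kappa_2). \tag{16}$$

The derivative of $\kappa_2-\kappa_1$ is $\{\chi(\beta)-1\}/(1+\cosh\beta)$. It has a single zero in $[1/2,2]$, which is simple and interior. For small $u_0$, any mixture $f$ of the functions $V_u$ is close to $V_0$ in $C^2$. It then has a regular maximum $\beta_f$, and

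$$c|\beta-\beta_f|\le|f'(\beta)|\le C|\beta-\beta_f|\quad\text{on }[1/2,2]. \tag{17}$$

In particular, Assumption 6 holds for every choice of $u_1,\dots,u_n$.

On $[1/2,2]$, both $\kappa_s$ and their derivatives are positive and bounded away from zero. By (16), the coefficient of $u^j$ in $V_u'(\beta)$ is at least $c^j$ for $j\ge1$. Thus

$$\partial_u^kV_u'(\beta)\ge k!\,c^k. \tag{18}$$

Let $\vartheta_\pm$ maximize $\int V_u\,d\nu_\pm(u)$. Equations (15), (17), and (18), with $k!\ge(k/e)^k$, give $|\vartheta_+-\vartheta_-|\ge4e^{-CT}$ for a suitable $C$.

Under $\nu_\pm$, the quantity $\bar M'(\vartheta_\pm)$ is an average of $n$ independent, bounded, centered variables. So (17) also gives $\mathbb E(\vartheta_0-\vartheta_\pm)^2\le C'/n$.

**A specific coefficient.** Let the next state be uniform and independent of everything else. For $u\in[2,3]$, let $R\in\{-1,1\}$ have conditional mean $A\,c_S(u)$, where

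$$c_1(u)=-\frac{2u(u+1)^2}{100},\qquad c_2(u)=\frac{(u^2+1)^2}{100}.$$

Sequence probabilities have degree at most $4T$, so we take $k=4T+1$. Since $-c_1/c_2=\chi(\log u)$,

$$2(1-\gamma)V_u'(\eta)=\frac{c_2(u)}{1+\cosh\eta}\{\chi(\eta)-\chi(\log u)\}.$$

Hence $V_u$ has a regular maximum at $\log u$, uniformly in $u$, and $\vartheta_0=n^{-1}\sum_i\log u_i$.

Put $\vartheta_\pm=\int\log u\,d\nu_\pm$. The $k$th derivative of $\log u$ has absolute value at least $(k-1)!\,3^{-k}$. So (15) again gives $|\vartheta_+-\vartheta_-|\ge4e^{-CT}$. Clearly $\mathbb E(\vartheta_0-\vartheta_\pm)^2\le C'/n$ under $\nu_\pm$.

**Conclusion.** Put $\varepsilon=e^{-CT}$ and $c_0=1/(4C)$, so that $\varepsilon\ge n^{-1/4}$. Any estimator has the same law under the two priors. For one sign, therefore, $\mathbb P(|\hat\vartheta-\vartheta_\pm|\ge2\varepsilon)\ge1/2$. Under that prior, Chebyshev's inequality gives

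$$\mathbb P(|\hat\vartheta-\vartheta_0|\ge\varepsilon)\ge\tfrac12-C'n^{-1/2}.$$

Some fixed $(u_1,\dots,u_n)$ satisfies the same bound, which proves the theorem. $\square$

The claim about pooling follows from the first construction. There $\mu_i$ is affine in $u_i$, so the pooled population objective is $V_{\bar u}$, with $\bar u=n^{-1}\sum_iu_i$. By (18) with $k=2$ and (17), its maximizer differs from $\beta_0$ by at least $c\,n^{-1}\sum_i(u_i-\bar u)^2$.

### A.5 Proof of Corollary 1

If $T\ge C_0\log n$, apply Theorem 1. Otherwise, draw $n'=\lfloor e^{T/C_0}\rfloor$ economies at random without replacement, and compute the estimator from them with $\lambda=0$.

By Lemma 2, $(\hat M,\hat\eta)$ is within $O_p(n'^{-1/2})$ in $C^2$ of the subsample average of $\Psi(\mu_i;\cdot)$. At each complex $\beta$ in the balls of A.2, this average has mean $(\bar M,\bar\eta)$ and variance at most $C/n'$. As in Step 5 of A.2, it is therefore within $O_p(n'^{-1/2})$ of $(\bar M,\bar\eta)$ in $C^2$. The first-order condition in A.3 then gives $\hat\vartheta-\vartheta_0=O_p(n'^{-1/2})=O_p(e^{-cT})$. $\square$

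### A.6 Proof of Theorems 3 and 4

Sections A.2 and A.3 use the forms of $Z_i$ and $V$ only through two properties.

1. $Z_i$ is uniformly bounded in $\mathbb X$.
2. $V(x;z)$ is real at real arguments, and it is holomorphic and uniformly bounded within a fixed distance of $\{\mu_i\}\times\mathcal B\times\mathcal N$.

For Theorem 3, the probabilities $\pi_\zeta(a\mid s)$ are bounded away from zero for real $\zeta$. Their reciprocals and logarithms are thus holomorphic and bounded on a fixed complex neighborhood, which gives the first property. Apply the contraction argument in Step 1 of A.2 to $x_3$. It shows that $\zeta(x)$ extends holomorphically to a ball of fixed radius around $\mu_i$, with values as close to $\zeta_i$ as we wish. Assumption 4 and a Neumann series then give the second property.

For Theorem 4(a), the normal density is entire in its mean and log standard deviation. Its integral over the action interval is bounded away from zero at real parameters, and hence in modulus on a fixed complex neighborhood. This gives the first property, and the second follows from Assumption 4 as before.

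For Theorem 4(b), the first property is assumed. The second holds because $V(x;z)=x(z)$ is an evaluation map. $\square$
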